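# Unbounded Entanglement Gain in Secure Computation of a Total Function over a Quantum MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without security, entanglement among the users of a noiseless quantum multiple access channel can at most double the computation capacity of a total function. It is shown that with perfect security the gain is unbounded. The function is a Boolean table lookup with $K\ge 2^{6n+1}+1$ users, all but one of whom hold $n$ bits. For vanishing error, its capacity is $\Theta(1/(K2^n))$ computations/qubit without entanglement and $\Theta(1/(Kn))$ with entanglement. The latter is achieved by unitary encoders that transmit their entire entangled systems. If users may retain part of their systems, a gain of $\Omega(2^{n/2})$ is achieved with zero error. In the other direction, one zero-error secure computation of the $K$-user AND needs at least $(K/2)\log_2(K/\ln K)$ qubits, even with unlimited entanglement.

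## I. Introduction

In the private simultaneous quantum messages (PSQM) setting of Kawachi and Nishimura [1], the quantum version of [2], $K$ users share randomness and entanglement. Each sends one message to a server, which must learn a function of their inputs and nothing more. Lu, Yao and Jafar [3] study the capacity of this setting, i.e., the number of computations per transmitted qubit under batch processing.

For *total* functions, where all input combinations are allowed, [1] and [3] show that entanglement can improve the rate by a factor of $2$. Nishimura [4] finds further constant-factor gains. To our knowledge, no gain above the superdense coding factor of $2$ has been established for the capacity of a total function in this setting. Larger gains are known for partial functions and relations [1], [5], [6, App. A]. They are also known for single instances with constant error and no security [7], [8].

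*Motivation:* Three questions guide this work. Is $2$ the largest possible gain for total functions (Q1)? Without security it is, by a cut-set argument (Lemma 1). With security, Nečiporuk's method shows that the classical cost can far exceed the input length [9], [10]. Girish, May, Parham and Yuen [11] extend that method to zero-error PSQM, where it bounds the size of the shared resource, classical randomness included. Does this penalty also apply to the *communication* of entangled users (Q2)? Finally, the secure AND schemes of [2]–[4] all cost on the order of $K\log K$. Superlinear classical lower bounds for symmetric functions appear in [12], and [4] excludes unitary schemes for AND with one qubit per user when $K\ge3$. Can unlimited entanglement remove the factor $\log K$ (Q3)?

*Contribution:* Theorem 1 answers Q1 and Q2 in the negative. We use an indirect storage access function. One user holds an $N\times N$ table and a pointer to one of $m$ pairs of users, and that pair holds the row and column to be read. Table I lists the costs, with $N=2^n$ and $K=2m+1$.

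**Table I.** Cost (qubits/computation) of table lookup for $m\ge N^6$.

| Setting | With security | Without security |
|---|---|---|
| Unentangled, zero or vanishing error | $\Theta(m2^n)$ | $\Theta(mn)$ |
| Entangled, nothing retained, vanishing error | $\Theta(mn)$ | $\Theta(mn)$ |
| Entangled, retention allowed, zero error | $O(m2^{n/2})$ | $\Theta(mn)$ |

For vanishing error, entanglement thus removes a security penalty that is exponential in $n$. The gains are polynomial in $K$ (Remark 1). The third row is in the perfectly correct and perfectly private model of [1], [4]. The model of [3] requires zero error and no retention simultaneously, and we do not settle that combination.

Theorem 2 answers Q3 in the negative for a single instance with zero error. Its bound is within a factor $2+o(1)$ of the $K\log K$ scheme of [4].

*Notation:* $[a:b]=\{a,\ldots,b\}$ and $[b]=[1:b]$. The indicator of an event $\mathcal E$ is $1[\mathcal E]$, and $\log$ has base $2$. All constants in $O,\Omega,\Theta$ are absolute.

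## II. Problem Statement

Let $F:\mathcal W_1\times\cdots\times\mathcal W_K\to\mathcal F$ be a non-constant function on finite alphabets. For batch size $L$, User $k$ has input $W_k\in\mathcal W_k^L$, and the server wants the vector $F^{(L)}$ of the $L$ function values.

The users share classical randomness $Z$ and a state $\rho_{\rm init}$, both independent of the inputs. The server has no part of either. User $k$ holds finite-dimensional registers $Q_k$ and $E_k$. It applies to them a unitary that depends on $(W_k,Z)$, sends $Q_k$, and retains $E_k$. This describes arbitrary local quantum operations.

A scheme is *unitary* if every $E_k$ is trivial, as in [3]. It is *unentangled* if $\rho_{\rm init}$ is a product across users. Unentangled schemes may still use $Z$ and send quantum messages.

A scheme has error $\epsilon$ if, for every input, the server's measurement returns all of $F^{(L)}$ with probability at least $1-\epsilon$. It is *secure* if the received state, averaged over $Z$, depends on the inputs only through $F^{(L)}$. This is the perfect privacy condition of [1], [4]. (In [3] security is phrased through the distribution of the $Z$-dependent state. We use its average, which is all that the server can observe.)

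With $\delta_k=\dim Q_k$ and $\delta=\prod_k\delta_k$, the rate is $L/\log\delta$. A rate is achievable with *vanishing error* if, for every $\epsilon>0$, schemes with error $\epsilon$ attain it for arbitrarily large $L$. We consider three suprema of achievable secure rates:

- $C^{\rm U}$: unentangled schemes, vanishing error.
- $C^{\rm E}$: unitary schemes with entanglement, vanishing error.
- $C^{\rm E}_0$: arbitrary schemes with entanglement, zero error.

The function **QSK-Lookup** has parameters $n,m\ge1$. Put $N=2^n$, $M=N^2$ and $\mathcal X=\mathbb F_2^n\times\mathbb F_2^n$. There are $K=2m+1$ users. User $0$ holds a pointer $J\in[m]$ and a table $D:\mathcal X\to\mathbb F_2$. For $j\in[m]$, Alice$_j$ holds $a_j\in\mathbb F_2^n$ and Bob$_j$ holds $b_j\in\mathbb F_2^n$. The output is the bit
$$F=D(a_J,b_J).$$
The function **QSK-AND** is the AND of $K$ bits, one per user.

## III. Results

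### A. Pre-requisites: the cut-set bound and a three-user reduction

Call two inputs of User $k$ equivalent if they give the same value of $F$ for all inputs of the other users. Let $r_k$ be the number of equivalence classes. The following is a standard cut-set argument.

**Lemma 1.** *Without security, the rate $1/\sum_k\log r_k$ is achievable classically with zero error. No rate above $2/\sum_k\log r_k$ is achievable with vanishing error, whatever the entanglement.*

*Proof:* For achievability, each user sends the classes of its inputs.

For the converse, let $W_k$ be uniform over the $r_k^L$ sequences of class representatives. Let $\mathcal B$ consist of $Z$ and the other users' registers before encoding. Since $\mathcal B$ is independent of $W_k$, we have $I(W_k;Q_k\mathcal B)\le2\log\delta_k$.

For each single-instance input $v$ of the other users, let $Y_v$ be the output vector when they use $v$ in every instance. A measurement on $Q_k\mathcal B$ returns $Y_v$ with error $\epsilon$, and the $Y_v$ together determine $W_k$. By subadditivity of conditional entropy and Fano's inequality,
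$$H(W_k\mid Q_k\mathcal B)\le\sum_vH(Y_v\mid Q_k\mathcal B)\le\sum_v(1+\epsilon L\log|\mathcal F|).$$
Hence $2\log\delta_k\ge L\log r_k-o(L)$ as $\epsilon\to0$ and $L\to\infty$. Sum over $k$. $\blacksquare$

Next consider only three users: User $0$ with a table $D$, Alice with $a$, and Bob with $b$, for each of $L$ instances. Write $x=(a,b)$. A *core scheme* is a scheme for these users with the following properties.

- Alice and Bob each output a classical $\Lambda$-bit string that includes their inputs, and User $0$ outputs a register.
- The server decodes the values $D(x)$ from these outputs.
- The joint state of the outputs, averaged over the common randomness, depends only on the addresses $x$ and the values $D(x)$.

**Lemma 2.** *A core scheme yields a secure scheme for QSK-Lookup with the same error. It transmits the output register of User $0$ and at most $8m\Lambda$ further bits.*

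*Proof:* For each instance take a fresh uniform $s\in\mathcal X$ from $Z$. Replace every $(a_j,b_j)$ by $(a_j,b_j)+s$, and $D$ by $D(\cdot+s)$. This preserves $F$ and makes the address $x$ of pair $J$ uniform.

Each pair shares its own copy of the core scheme's initial state with User $0$ and runs its part of that scheme. User $0$ runs its part on copy $J$, sends the resulting register, and discards its other shares.

Let $u_j$ be the string obtained by Alice$_j$. Take fresh uniform $f_j\in\mathbb F_2$ and $r_{j,0},r_{j,1}\in\mathbb F_2^\Lambda$ from $Z$. Alice$_j$ sends
$$y_{j,i}=r_{j,i}+1[i=f_j]\,u_j,\qquad i=0,1.$$
User $0$ sends $e_j=f_j+1[j\ne J]$ for all $j$, together with $r=\sum_jr_{j,e_j}$. For any fixed $J,u_1,\ldots,u_m$, the $y_{j,i}$ and $e_j$ are independent and uniform, and
$$r=u_J+\sum_jy_{j,e_j}.$$
So these messages determine $u_J$ and can be generated from $u_J$ alone. They take $2m\Lambda+m+\Lambda\le4m\Lambda$ bits. The Bobs' strings are treated in the same way, with independent randomness.

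The server's view is therefore equivalent to one run of the core scheme at uniform addresses. This view depends only on $F^{(L)}$. $\blacksquare$

### B. Balanced words

A small example explains the source of the gain. Suppose that User $0$, Alice and Bob share
$$\frac1{\sqrt{M+1}}\Big(\sum_{y\in\mathcal X}|y\rangle|0\rangle|0\rangle+|*\rangle|1\rangle|1\rangle\Big)$$
and a uniform $\theta\in\mathcal X$. User $0$ gives $|y\rangle$ the sign $(-1)^{\theta\cdot y+D(y)}$. Alice and Bob together give the last term the sign $(-1)^{\theta\cdot x}$. Averaging over $\theta$ destroys every coherence except the one between the terms $|x\rangle$ and $|*\rangle$. The server learns $D(x)$ with probability $2/(M+1)$ and learns nothing about other entries. Meanwhile the qubits of Alice and Bob have entropy only $O((\log M)/M)$. After compression, a successful lookup costs them $O(\log M)$ qubits.

This is not yet a capacity result. Any fixed number of repetitions leaves a fixed failure probability per instance, so long batches fail. We remove the failures by correlating the repetitions, while keeping the expected number of stars bounded.

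For a word $c\in(\mathcal X\cup\{*\})^P$, let $t(c)$ be its number of stars. Let $c^x\in\mathcal X^P$ be the word obtained by replacing each star with $x$.

**Lemma 3.** *There is an absolute integer constant $\mu$ such that, for every $n$, there are a length $P\le256M^3$ and a distribution $p$ on $(\mathcal X\cup\{*\})^P$ with $\mathbb E_p[t]\le\mu$ and*
$$\sum_{c:\,c^x=h}p(c)(-1)^{t(c)}=0\qquad\text{for all }x\in\mathcal X,\ h\in\mathcal X^P.\tag{1}$$

*Proof:* **Step 1 (weights for the number of stars).** We use Špalek's dual polynomial for OR [13] with one extra node. Let $\mathcal T=\{2,3\}\cup\{i^2:0\le i\le2M\}$, whose largest element is $T=4M^2$. Define
$$g(t)=\frac{\prod_{u\in\mathcal T\setminus\{0\}}u}{\prod_{u\in\mathcal T\setminus\{t\}}|t-u|}\quad(t\in\mathcal T),$$
and $g(t)=0$ otherwise. Then $g(0)=1$. Consecutive elements of $\mathcal T$ have opposite parity, so the divided difference formula gives
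$$\sum_t(-1)^tg(t)f(t)=0\quad\text{for every polynomial $f$ of degree at most }2M+1.\tag{2}$$
For $1\le i\le2M$,
$$g(i^2)=\frac{6}{|(i^2-2)(i^2-3)|}\cdot\frac{2\,((2M)!)^2}{(2M-i)!\,(2M+i)!}\le\frac{12}{|(i^2-2)(i^2-3)|}.$$
Thus $\sum_i(1+i^2)g(i^2)$ is bounded independently of $M$. Applying (2) to $f(t)=t-3$ and $f(t)=t-2$ then bounds $g(2)$ and $g(3)$. Hence $\sum_t(1+t)g(t)\le\gamma$ for an absolute constant $\gamma$.

**Step 2 (approximate balance).** We first choose how often each letter occurs. An *$x$-line* in $\mathbb Z^{\mathcal X}$ is obtained by fixing all coordinates of a vector $R$ except $R_x$. Call a finitely supported function $q$ on $\mathbb Z^{\mathcal X}$ *balanced* if $(-1)^{R_x}q(R)$ sums to zero along every $x$-line, for every $x$.

Put $V=64T$. Let $\nu$ be the probability distribution proportional to $(r(V-r))^M$ on $[0:V]$, and zero elsewhere. Comparison with $r=V/2$ shows that
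$$\nu(r)\le(4T/V)^M=16^{-M}\quad\text{if }r\le T\text{ or }r\ge V-T.\tag{3}$$
Let $P$ be a most likely value of the sum of $M$ independent samples from $\nu$, and let $\pi$ be its probability. Then $P\le MV=256M^3$ and $\pi\ge1/(MV)$. Define
$$t(R)=P-\sum_xR_x,\qquad q_0(R)=g(t(R))\prod_x\nu(R_x).$$
By the choice of $P$,
$$\sum_Rq_0(R)\ge\pi,\qquad\sum_Rt(R)q_0(R)\le\gamma\pi.\tag{4}$$

Let $\Delta_x$ place the alternating sum of each $x$-line at the point of that line with $R_x=1$:
$$(\Delta_xq)(R)=1[R_x=1]\sum_r(-1)^{r-1}q(R\text{ with $R_x$ replaced by }r).$$
On an $x$-line with $\tau=P-\sum_{y\ne x}R_y$, the alternating sum of $q_0$ is
$$\pm\prod_{y\ne x}\nu(R_y)\sum_t(-1)^tg(t)\,\nu(\tau-t).$$
If $T\le\tau\le V$, then $\nu(\tau-t)$ is a polynomial of degree $2M$ in $t\in[0:T]$, and the sum vanishes by (2). Otherwise (3) applies to every term. Summing over the lines gives
$$\|\Delta_xq_0\|_1\le\gamma16^{-M}.\tag{5}$$

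**Step 3 (exact balance).** The operators $\Delta_x$ act on different coordinates, so they commute. They do not increase the $\ell_1$ norm. They also preserve the property of being supported on $\{R: t(R)\ge0,\ R_y\ge1\ \forall y\}$, which $q_0$ has. For any $q$, the function $(I-\Delta_x)q$ has zero alternating sums on $x$-lines. Therefore
$$q_1=\prod_x(I-\Delta_x)\,q_0$$
is balanced. Telescoping the product and using (5) gives $\|q_1-q_0\|_1\le2^M\gamma16^{-M}$.

To restore non-negativity, note that the indicator of a cube $R-\{0,1\}^{\mathcal X}$ is balanced. Set
$$q_2=q_1+\sum_R|q_1(R)-q_0(R)|\;1_{R-\{0,1\}^{\mathcal X}}.$$
Then $q_2$ is balanced, $q_2\ge q_0\ge0$, and $\|q_2-q_0\|_1\le2\gamma4^{-M}$. On its support all $R_x\ge0$ and $0\le t(R)\le P$. Let $q$ be $q_2$ normalized to a probability distribution. By (4),
$$\mathbb E_q[t]\le\gamma+2\gamma4^{-M}P/\pi\le\gamma\,(1+2^{17}M^64^{-M}),$$
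which is at most an absolute integer $\mu$.

**Step 4 (words).** Draw $R$ from $q$. Then draw a uniformly random word with $R_y$ copies of each letter $y$ and $t(R)$ stars. This defines $p$.

Fix $x$ and $h$. Suppose that $h$ has $\tau$ copies of $x$ and $R_y$ copies of each $y\ne x$. There are $\binom\tau t$ words with $c^x=h$ and $t$ stars. Each has probability $q(R)\,t!\,(\tau-t)!\prod_{y\ne x}R_y!/P!$, where $R_x=\tau-t$. So the left side of (1) is a constant times the alternating sum of $q$ along an $x$-line, which is zero. $\blacksquare$

### C. QSK-Lookup

**Theorem 1.** *For all $n,m\ge1$, with $N=2^n$, the secure capacities of QSK-Lookup satisfy:*

*(a) Unentangled, vanishing error:* $\quad m(N+1)\le1/C^{\rm U}\le O(mN+N^2)$.

*(b) Entangled and unitary, vanishing error:* $\quad mn\le1/C^{\rm E}\le O\big((m+N^6)\,n\big)$.

*(c) Entangled with retention, zero error:* $\quad 1/C_0^{\rm E}\le O(m\sqrt N+N^2)$.

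*The upper bound in (a) is attained by a classical zero-error scheme. In particular,*
$$\frac{C^{\rm E}}{C^{\rm U}}=\Theta\Big(\frac{2^n}{n}\Big)\ \text{ if }m\ge N^6,\qquad\frac{C_0^{\rm E}}{C^{\rm U}}=\Omega(2^{n/2})\ \text{ if }m\ge N^{3/2}.$$

*Proof:* We give three core schemes, followed by the converses.

#### 1) Achievability of (a)

Take independent uniform binary $N\times N$ tables $G_1,G_2$ from $Z$. User $0$ outputs $D+G_1+G_2$. Alice outputs $a$ and the row $G_1(a,\cdot)$. Bob outputs $b$ and the column $G_2(\cdot,b)$. The server recovers $D(a,b)$, while every other entry is masked by its own undisclosed uniform bit. Apply Lemma 2 with $\Lambda=N+n$.

#### 2) Achievability of (b)

Instance $\ell\in[L]$ has table $D_\ell$, address $x_\ell=(a_\ell,b_\ell)$ and value $F_\ell=D_\ell(x_\ell)$. Take $p,P,\mu$ from Lemma 3. For a tuple of words $c=(c_1,\ldots,c_L)$, write $c^x=(c_1^{x_1},\ldots,c_L^{x_L})$. Let $S(c)\subseteq[L]\times[P]$ be its set of star positions.

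We compress by truncation, as in [14]. Let $\tilde p$ be $p^{\otimes L}$ conditioned on $|S(c)|\le(\mu+1)L$. The excluded probability $\eta_L$ tends to zero by the law of large numbers. An allowed set $S$ can be described by listing its positions word by word, with a separator after each word. We therefore identify it with a binary string of length
$$\lambda=\lceil(\mu+2)L\log(P+1)\rceil=O(Ln).$$

The three users share the $3\lambda$-qubit state
$$\sum_S\sqrt{\tilde p(S)}\,|S\rangle|S\rangle|S\rangle$$
and independent uniform vectors $\theta_{\ell i}=(\theta'_{\ell i},\theta''_{\ell i})\in\mathcal X$ for $(\ell,i)\in[L]\times[P]$.

Alice applies a phase and then a Hadamard-basis measurement, a familiar step in multiparty protocols [15]. Specifically, she multiplies $|S\rangle$ by $(-1)^{\sum_{(\ell,i)\in S}\theta'_{\ell i}\cdot a_\ell}$, applies a Hadamard gate to each qubit, and measures. She outputs the result $z_A\in\mathbb F_2^\lambda$ and her inputs. Bob does the same with $\theta''$ and $b_\ell$, obtaining $z_B$. Thus $\Lambda=\lambda+Ln$.

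User $0$ applies the isometry
$$|S\rangle\mapsto\sum_{c:\,S(c)=S}\sqrt{\tilde p(c\mid S)}\,(-1)^{\sum_{(\ell,i)\notin S}\left(\theta_{\ell i}\cdot c_{\ell i}+D_\ell(c_{\ell i})\right)}|c\rangle\tag{6}$$
and outputs the word register.

The pair $(z_A,z_B)$ is uniform for all inputs and all $\theta$. The server multiplies $|c\rangle$ by $(-1)^{(z_A+z_B)\cdot S(c)}$, which cancels the signs created by the measurements. The word register is then in the state
$$|\phi\rangle=\sum_{h\in\mathcal X^{LP}}(-1)^{\sum_{\ell,i}\left(\theta_{\ell i}\cdot h_{\ell i}+D_\ell(h_{\ell i})\right)}|v_{h,F}\rangle,\qquad|v_{h,F}\rangle=\sum_{c:\,c^x=h}\sqrt{\tilde p(c)}\,(-1)^{\sum_\ell t(c_\ell)F_\ell}|c\rangle.\tag{7}$$
To check (7), consider a star position $(\ell,i)$, where $h_{\ell i}=x_\ell$. Alice and Bob supply the term $\theta_{\ell i}\cdot h_{\ell i}$. Nobody supplies the term $D_\ell(h_{\ell i})=F_\ell$, and the sign inside $v_{h,F}$ cancels it.

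**Security:** Averaging over $\theta$ removes all cross terms between different $h$. It leaves $\sum_h|v_{h,F}\rangle\langle v_{h,F}|$, which depends only on the addresses and on $F^{(L)}$. The server's sign correction is invertible, so the same holds before the correction. Security is exact for every $L$.

**Correctness:** Define $\phi^\circ$ and $v^\circ_{h,F}$ by (7) with $p^{\otimes L}$ in place of $\tilde p$. Vectors with different $h$ have disjoint supports. For distinct output vectors $F$ and $F'$,
$$\langle v^\circ_{h,F}|v^\circ_{h,F'}\rangle=\prod_{\ell}\ \sum_{c_\ell:\,c_\ell^{x_\ell}=h_\ell}p(c_\ell)(-1)^{t(c_\ell)(F_\ell+F'_\ell)}=0$$
by (1). Hence the spaces $\mathcal H_F=\operatorname{span}_h\{v^\circ_{h,F}\}$ are mutually orthogonal. The server knows the addresses, so it can perform a measurement that distinguishes these spaces. Since $\phi^\circ$ is a unit vector in $\mathcal H_F$ and $|\langle\phi^\circ|\phi\rangle|^2=1-\eta_L$, the error is at most $\eta_L$ for every input.

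**Unitary encoding:** The scheme obtained from Lemma 2 measures and discards registers. We remove both operations. A register to which a fresh uniformly random Pauli operator is applied becomes maximally mixed and independent of everything else [16]. Sending such a register is equivalent to discarding it.

After the Hadamard gates, each Alice$_j$ and Bob$_j$ computes the messages of Lemma 2 reversibly into fresh qubits. The user then applies a random Pauli operator to the $\lambda$-qubit register and sends everything. Tracing out that register has the same effect on the messages as measuring it.

User $0$ implements (6) by a unitary on its $J$th share and a blank word register, which returns the share to $|0\rangle$. It applies independent random Pauli operators to all $m$ shares, writes its classical messages into fresh qubits, and sends everything. The initial state is independent of the inputs and of $Z$, and nothing is retained.

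**Rate:** The number of transmitted qubits is at most
$$3m\lambda+8m(\lambda+Ln)+LP\log(M+1)=O\big(L(m+N^6)n\big).$$

#### 3) Achievability of (c)

We use the Mermin–Peres square [17], with rows $u$ and columns $v$ indexed by $10,01,11$:
$$\begin{array}{ccc}\mathsf X\otimes\mathsf I&\mathsf I\otimes\mathsf X&\mathsf X\otimes\mathsf X\\ \mathsf I\otimes\mathsf Z&\mathsf Z\otimes\mathsf I&\mathsf Z\otimes\mathsf Z\\ \mathsf X\otimes\mathsf Z&\mathsf Z\otimes\mathsf X&\mathsf Y\otimes\mathsf Y\end{array}$$
The entries of each row or column commute. Their product is the identity, except in the last column, where it is minus the identity.

Let Alice measure row $u$ and Bob column $v$ on two shared Bell pairs. By these product relations, Alice's outcome bit in column $v$ is $\alpha\cdot v$ for a vector $\alpha\in\mathbb F_2^2$ that she knows. Bob's outcome bit in row $u$ is $\beta\cdot u+u_1u_2v_1v_2$ for a vector $\beta\in\mathbb F_2^2$ that he knows. The observables are real and symmetric, so these two bits agree:
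$$\alpha\cdot v+\beta\cdot u=u_1u_2v_1v_2.\tag{8}$$
If a player with input $00$ outputs $00$, then (8) holds for all $u,v\in\mathbb F_2^2$.

Now take $L=1$ and $\kappa=\lceil\sqrt N\rceil$. Write each row or column index of the table as two digits in $[\kappa]$, for example $a=(a^1,a^2)$. Let $e_a\in\mathbb F_2^{[2]\times[\kappa]}$ have ones exactly at $(1,a^1)$ and $(2,a^2)$.

Take a uniform table $G$ from $Z$. For each cell $(y,w)$ with $G(y,w)=1$, Alice and Bob run (8) with inputs $u_i=1[a^i=y^i]$ and $v_i=1[b^i=w^i]$. They obtain $\alpha^{yw}$ and $\beta^{yw}$. Summing over these cells, they form
$$\bar\alpha(i,r)=\sum_{(y,w):\,w^i=r}\alpha_i^{yw},\qquad\bar\beta(i,r)=\sum_{(y,w):\,y^i=r}\beta_i^{yw}.$$
The right side of (8) equals $1$ only for the cell $(a,b)$. Adding the equations therefore gives
$$\bar\alpha\cdot e_b+\bar\beta\cdot e_a=G(a,b).\tag{9}$$
Take also a uniform binary $2\kappa\times2\kappa$ matrix $\Gamma$ from $Z$. Alice outputs $(a,\ \bar\alpha+\Gamma^{\mathsf T}e_a)$, Bob outputs $(b,\ \bar\beta+\Gamma e_b)$, and User $0$ outputs $\tilde D=D+G$.

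**Correctness:** Each mask contributes $e_a^{\mathsf T}\Gamma e_b$ to the left side of (9), so the masks cancel. The server obtains $G(a,b)$, and hence $D(a,b)$, with certainty.

**Security:** Since $e_a$ and $e_b$ are nonzero, the pair $(\Gamma^{\mathsf T}e_a,\Gamma e_b)$ is uniform on $\{(\alpha',\beta'):\alpha'\cdot e_b=\beta'\cdot e_a\}$. Indeed, after changes of basis it consists of one row and one column of a uniform matrix. Thus $\tilde D$ is uniform and, given $\tilde D$, the masked vectors are uniform among the solutions of (9) with right side $\tilde D(a,b)+D(a,b)$. This distribution depends on $D$ only through $D(a,b)$.

**Rate:** Lemma 2 with $\Lambda=n+2\kappa$ gives the cost $O(m\sqrt N+N^2)$.

#### 4) Converse

Each Alice$_j$ and Bob$_j$ has $N$ inequivalent inputs, so Lemma 1 gives the lower bound in (b).

For (a) we adapt the Nečiporuk argument of [9], [10] to batches and quantum messages. Fix $j$. In all instances set $J=j$, give the other pairs zero inputs, and let the $L$ tables, denoted by $\mathbf D$, be independent and uniform. In an unentangled scheme the messages are in a product state given $(Z,\mathbf D)$. We can therefore prepare all of the following registers together, in a product state given $(Z,\mathbf D)$:

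- for each $a$, the message $Q^A_a$ of Alice$_j$ when her input is $a$ in every instance;
- for each $b$, the corresponding message $Q^B_b$ of Bob$_j$;
- the messages $\mathcal R$ of all other users.

Call this collection $\mathbf Q$, and average over $Z$. For each $(a,b)$, the state of $\mathbf D\,Q_a^AQ_b^B\mathcal R$ is that of a real execution. The $N^2$ strings $\mathbf D(a,b)\in\mathbb F_2^L$ are independent, so Fano's inequality gives
$$I(\mathbf D;\mathbf Q)\ge\sum_{a,b}I(\mathbf D(a,b);\mathbf Q)\ge N^2\big((1-\epsilon)L-1\big).\tag{10}$$

Security gives $I(\mathbf D;Q_0^AQ_0^B\mathcal R)\le L$. Add the remaining $2(N-1)$ registers one at a time. Adding a register $Q$ to a collection $Q'$ increases the mutual information by
$$H(Q\mid Q')-H(Q\mid Q'\mathbf D)\le\log\dim Q,$$
because a separable state has non-negative conditional entropy. If $\delta_j^A$ and $\delta_j^B$ are the message dimensions of pair $j$, then
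$$I(\mathbf D;\mathbf Q)\le L+(N-1)\log(\delta_j^A\delta_j^B).\tag{11}$$
Combine (10) and (11), divide by $L$, and let $\epsilon\to0$ and $L\to\infty$. Each pair needs at least $(N^2-1)/(N-1)=N+1$ qubits per computation. Summing over $j$ completes the proof. $\blacksquare$

**Remark 1.** For $m=N^6$, the vanishing-error gain is $\Theta(K^{1/6}/\log K)$. For $m=\lceil N^{3/2}\rceil$, the zero-error gain is $\Omega(K^{1/3})$. The zero-error scheme needs no batching and sends only classical bits, whereas the converse allows batching, quantum messages and vanishing error. There is no conflict with [11], because the shared resource is much longer than a pair's messages.

### D. QSK-AND

Entanglement cannot remove every security penalty.

**Theorem 2.** *Let $K\ge3$. Every secure zero-error scheme for one instance of QSK-AND, with arbitrary entanglement and retained registers, satisfies*
$$\log\delta\ge\frac K2\log\frac K{\ln K}.$$

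*Proof:* The argument is a dimension count, in the spirit of the polynomial method for Sperner capacity [18]. Purify $Z$ and $\rho_{\rm init}$. The global state on input $w\in\{0,1\}^K$ is then $U_w|\psi\rangle$, where $U_w=\bigotimes_kU_k^{w_k}$.

By security, the received state is $\sigma_1$ for the all-one input and a fixed state $\sigma_0$ otherwise. By correctness, their support projectors $\Pi_1,\Pi_0$ are orthogonal. Let $\Pi=\Pi_0+\Pi_1$.

Changing only the input of User $k$ does not affect the other messages, so $\operatorname{Tr}_{Q_k}\sigma_0=\operatorname{Tr}_{Q_k}\sigma_1$. This marginal has rank at most $\delta_k\operatorname{rank}\Pi_1$. Both states are supported within the tensor product of its support and $Q_k$. Hence
$$\operatorname{rank}\Pi\le\delta_k^2\operatorname{rank}\Pi_1\quad\text{for every }k.\tag{12}$$

Let $\mathcal M$ be the algebra of operators on $Q_1\cdots Q_K$. Let $\mathcal M_k$ be the operators acting only on $Q_k$, and $\mathcal M_{-k}$ those acting as the identity on $Q_k$. Put $X=\mathcal M\Pi$ and $X_k=\mathcal M_{-k}\Pi$, so that $\dim X=\delta\operatorname{rank}\Pi$.

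Left multiplication by $\mathcal M_k$ preserves $X_1,\ldots,X_{k-1}$, so it acts on the quotient $X/(X_1+\cdots+X_{k-1})$. The image of $X_k$ generates this quotient under that action. Since $\dim\mathcal M_k=\delta_k^2$, the image has at least a fraction $\delta_k^{-2}$ of the quotient's dimension. By induction,
$$\dim\frac X{X_1+\cdots+X_K}\le\delta\operatorname{rank}\Pi\prod_k(1-\delta_k^{-2}).\tag{13}$$

Define a linear map on $\mathcal M$ by
$$\Phi(O)=\sum_w(-1)^{w_1+\cdots+w_K}\,U_w^\dagger OU_w|\psi\rangle.$$
We have $\Phi(O\Pi)=\Phi(O)$, because $\Pi U_w|\psi\rangle=U_w|\psi\rangle$. If $O\in\mathcal M_{-k}$, then $U_w^\dagger OU_w$ does not depend on $w_k$, and the terms cancel in pairs. Thus $\Phi$ vanishes on every $X_k$.

If instead $O=O\Pi_1\ne0$, only the all-one input contributes, and $\|\Phi(O)\|^2=\operatorname{Tr}(O\sigma_1O^\dagger)>0$. So $\Phi$ is injective on $\mathcal M\Pi_1\subseteq X$. The left side of (13) is therefore at least $\delta\operatorname{rank}\Pi_1$.

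Let $d=\delta^{2/K}$ be the geometric mean of the $\delta_k^2$. By (12), (13) and the inequality of arithmetic and geometric means,
$$\frac1d\le\frac{\operatorname{rank}\Pi_1}{\operatorname{rank}\Pi}\le\exp\Big(-\sum_k\delta_k^{-2}\Big)\le e^{-K/d}.$$
Hence $d\ln d\ge K$, which implies $d\ge K/\ln K$. $\blacksquare$

## IV. Conclusion

The factor of $2$ limits the entanglement gain for total functions in the absence of security, but it does not limit secure computation. An unentangled user could prepare its messages for all possible inputs at once. In a secure lookup those messages must together unlock the whole table, which forces them to be long. The alternative messages of entangled users need not exist jointly, and both entangled schemes exploit this freedom.

Two problems remain open. The first is whether the gain is unbounded when zero error and unitary encoding are required together, as in [3]. The second is the capacity of QSK-AND: Theorem 2 concerns one instance and does not exclude savings from large batches.
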